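# Opinion dynamics under distinct influencers assumption: exact consensus by leadership control for generic delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hegselmann–Krause model with non-universal interaction, pair-dependent time delays, and a leader whose velocity is a bounded control. The leader is known to be able to make all opinions converge exponentially to a prescribed state. We ask whether it can bring them exactly to that state in finite time and keep them there. For positive, bounded, $C^\infty$ influence functions, we prove that it can, for almost every choice of the delays between followers, provided that the followers can be assigned distinct influencers. The initial data and the speed bound are arbitrary, and no weaker condition on the network works for all influence functions. We also treat identical followers with all-to-all interaction and delays depending only on the sender. There, pairwise different delays are sufficient, and they are necessary when the interaction force is injective in the received opinion.

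## 1. Introduction

A basic problem in the theory of multiagent systems is to understand how far a single agent can direct a whole population. In opinion formation, this problem is often posed for variants of the Hegselmann–Krause model [12].

Since information takes time to travel, many of these variants include delays. Convergence to consensus without smallness conditions on the delay is proved, for instance, in [7, 11]. For recent extensions to groups of leaders, reaction delays and weakening communication, see [2, 6, 3].

Control through a leader was studied in [20] without delays and in [15] with a small delay. Cicolani, Ouahab and Pignotti [4] allowed non-universal interaction and arbitrary pair-dependent delays. They proved exponential consensus when any two agents have a *common influencer*, that is, an agent heard by both with the same delay. They also showed that a controlled leader can drive the group towards any target. Their leader arrives in finite time, whereas the followers only converge. Here we ask whether the differences between the delays allow the leader to make the followers arrive too.

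Let $x_0(t)\in\mathbb R^d$ be the opinion of the leader, and let $x_1(t),\dots,x_N(t)\in\mathbb R^d$, $N\ge2$, be those of the followers. Denote by $\mathcal N_i\subset\{0,\dots,N\}\setminus\{i\}$ the set of agents that influence follower $i$. We always assume $0\in\mathcal N_i$. The model is

$$
\begin{aligned}
x_0'(t)&=u(t),\\
x_i'(t)&=\frac1N\sum_{j\in\mathcal N_i}\psi_{ij}\big(x_i(t),x_j(t-\tau_{ij})\big)\big(x_j(t-\tau_{ij})-x_i(t)\big),\qquad i=1,\dots,N,
\end{aligned}\tag{1.1}
$$

for $t>0$. The delays $\tau_{ij}$ are positive constants with maximum $\tau$, and the initial data are continuous functions on $[-\tau,0]$. Throughout the paper, the influence functions $\psi_{ij}:\mathbb R^d\times\mathbb R^d\to\mathbb R$ are **positive, bounded and of class $C^\infty$**. Given $M>0$, a measurable control is *admissible* if $\|u\|_\infty\le M$. Each such control generates a unique global solution.

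This is the model of [4, Section 4.2], with two differences. There the influence functions are merely continuous, and the leader's weight is written with its current opinion. We evaluate every weight at the opinion actually received, as in [15].

**Definition 1.1.** System (1.1) is *exactly steerable to* $\bar x\in\mathbb R^d$ if, for all initial data and every $M>0$, there are an admissible control and a time $T$ such that
$$x_i(t)=\bar x\qquad\text{for all } t\ge T,\quad i=0,\dots,N.$$

The relevant property of the network turns out to be the following.

**(DI)** There is an injective map $\mu:\{1,\dots,N\}\to\{0,\dots,N\}$ with $\mu(i)\in\mathcal N_i$ for all $i$. In this case we say that the followers have *distinct influencers*.

We prove that, under **(DI)**, system (1.1) is exactly steerable to any given target, for any leader delays and almost all delays between followers. If **(DI)** fails, there are constant influence functions for which it is not exactly steerable, whatever the delays.

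Delays depending only on the sender, like those of the leaders in [4], may fall in the exceptional set. We study them separately, for identical followers with all-to-all interaction. Without delays, two such followers can never merge. We show that exact steering becomes possible as soon as the followers' delays are pairwise different, however small they are.

For linear retarded systems, the possibility of reaching rest is tied to a rank condition on the characteristic matrix [5, 14]. The passage to nonlinear equations is not automatic (cf. [18]). For example, the linearization of
$$\xi_1'=u,\qquad \xi_2'=\xi_1+\xi_1(t-1)^2+\xi_2(t-1)^2$$
is a double integrator. Yet a solution vanishing on $[T,\infty)$ also vanishes on $[T-1,\infty)$, so no solution with $\xi(0)\neq0$ comes to rest. In (1.1), one control must cancel $N$ whole histories, and solving the equations backwards loses derivatives. We avoid this loss by letting the order of differentiability depend on the agent and on time.

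Several ingredients have classical origins. Spaces of variable order were used in [19]. Assigning orders to equations and unknowns goes back to [8], and choosing them by optimal matchings is standard for differential-algebraic equations [16]. The exchange argument in Lemma 3.4 is related to the linkage of maximal minors in [17], and Lemma 2.4 is a variant of the compactness–uniqueness method [1, 9]. Condition **(DI)** is the matching condition of Lin's structural controllability theorem [13], which concerns linear ordinary differential equations with generic weights. Here the weights are prescribed and nonlinear, and the delays are the generic parameters. To our knowledge, the previous steering results for delayed Hegselmann–Krause models with a leader are all asymptotic.

Section 2 gives a general criterion for reaching rest. Section 3 applies it to arbitrary networks, and Section 4 to sender-dependent delays. Section 5 contains examples.

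## 2. Preliminaries

After a translation, we assume in all proofs that $\bar x=0$. We start from the strategy of [4]: the leader moves straight to the target with speed $M$ and stops there. We call the resulting solution $z$ the *reference solution*.

**Lemma 2.1.** *For every $k\in\mathbb N_0$, the reference solution is of class $C^k$ for large $t$, and $z^{(k)}(t)\to0$ as $t\to\infty$.*

*Proof.* By [4, Section 4.1], if the leader is constant, then all followers converge exponentially to its opinion. This holds for arbitrary delays and positive, bounded, continuous influence functions. Applying it from $\tau$ time units after the leader stops gives the case $k=0$. The right-hand sides of the followers' equations are smooth and vanish at the origin, so the other cases follow by differentiation and induction. ∎

From now on, compact intervals are understood to have nonempty interior.

**Definition 2.2.** Let $J$ be a compact interval and let $\rho:\mathbb R\to(0,\infty)$ be continuous. We denote by $C^\rho(J)$ the space of functions $h:\mathbb R\to\mathbb R^d$ that vanish outside $J$, are of class $C^k$ on the open set $\{\rho>k\}$ for every $k\in\mathbb N_0$, and satisfy
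$$\|h\|:=\sup_{k}\ \sup_{\rho(t)>k}|h^{(k)}(t)|<\infty .$$

Only the finitely many $k<\max_J\rho$ contribute to the norm. The space is complete, and multiplication by a smooth function is bounded on it. We use the same notation for its complexification, and we write $\hat h(s)=\int e^{-st}h(t)\,dt$ for $s\in\mathbb C$.

**Lemma 2.3.**

1. *If $J'\subset J$ and $\rho\le\tilde\rho$ on $J'$, then $C^{\tilde\rho}(J')\subset C^\rho(J)$ continuously.*
2. *The operator $\frac d{dt}-s$ is an isomorphism from $C^{\rho+1}(J)$ onto $\{h\in C^\rho(J):\hat h(s)=0\}$.*
3. *The embedding $C^{\rho+2}(J)\subset C^\rho(J)$ is compact.*

*Proof.* The first statement holds because a function in $C^{\tilde\rho}(J')$ vanishes near every point outside $J'$. In the second, the inverse is $h\mapsto\int_{-\infty}^te^{s(t-t')}h(t')\,dt'$.

For the third, take a bounded sequence in $C^{\rho+2}(J)$. Its derivatives of order $k+1$ are bounded on $\{\rho>k-1\}$, which is a neighbourhood of the compact set $J\cap\{\rho\ge k\}$. The Arzelà–Ascoli theorem therefore applies on this set to the derivatives of order $k$, for each of the finitely many relevant $k$. ∎

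For each $J$, fix a smooth scalar function $\omega$ supported in $J$ with integral one, and put
$$\mathcal A_Jh(t)=\int_{-\infty}^t\big(h-\hat h(0)\,\omega\big).\tag{2.1}$$
Then $\mathcal A_J:C^\rho(J)\to C^{\rho+1}(J)$ is bounded, and $h-(\mathcal A_Jh)'=\hat h(0)\omega$ is smooth.

Now consider a general system
$$\mathcal F_i(x)(t):=x_i'(t)-G_i\Big(\big(x_j(t-\delta)\big)_{(j,\delta)\in A_i}\Big)=0,\qquad i=1,\dots,N,\tag{2.2}$$
in the $N+1$ unknowns $x_0,\dots,x_N$. Here $A_i$ is a finite subset of $\{0,\dots,N\}\times[0,\tau]$ containing $(i,0)$. Each $G_i$ is smooth, vanishes at the origin, and has partial differentials there that are scalar multiples of the identity. Let $L$ be the linearization of $\mathcal F$ at $0$, and let $L(s)$ be the $N\times(N+1)$ matrix defined by $\widehat{L\xi}(s)=L(s)\hat\xi(s)$.

Given compact intervals $I_j,J_i$ and continuous functions $r_j,\rho_i>1$, set
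$$X^\sigma=\prod_{j=0}^NC^{r_j+\sigma}(I_j),\qquad Y^\sigma=\prod_{i=1}^NC^{\rho_i+\sigma}(J_i),\qquad\sigma\ge0 .$$
We use three hypotheses.

**(H1)** For $i=1,\dots,N$ we have $[0,\tau+1]\subset J_i$ and $r_i\ge\rho_i+1$. Moreover, for $(j,\delta)\in A_i$,
$$I_j+\delta\subset J_i,\qquad r_j(t)\ge\rho_i(t+\delta)\quad\text{for all }t.$$

**(H2)** There are $\eta>0$ and a linear map $P$ such that, for every $\sigma\ge0$, both $P:Y^\sigma\to X^\sigma$ and $R:=\mathrm{Id}-LP:Y^\sigma\to Y^{\sigma+\eta}$ are bounded.

**(H3)** The matrix $L(s)$ has rank $N$ for every $s\in\mathbb C$.

By **(H1)**, the operator $L:X^\sigma\to Y^\sigma$ is bounded.

**Lemma 2.4.** *Under **(H1)**–**(H3)**, the operator $L:X^0\to Y^0$ is onto.*

*Proof.* It suffices to work with the complexified spaces. Fix $n$ with $n\eta\ge2$. By Lemma 2.3, $R^n$ is compact on each $Y^\sigma$. Moreover,
$$\mathrm{Id}-R^n=LP(\mathrm{Id}+R+\dots+R^{n-1}).\tag{2.3}$$
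Put $Z^\sigma=Y^\sigma/LX^\sigma$. The Fredholm alternative gives
$$\dim Z^\sigma\le\dim\ker(\mathrm{Id}-R^n)|_{Y^\sigma}\le\dim\ker(\mathrm{Id}-R^n)|_{Y^0}<\infty .$$
The inclusion induces a map $\iota:Z^{\sigma+1}\to Z^\sigma$. This map is onto, because $h$ and $R^nh$ have the same class by (2.3). Thus $\dim Z^0,\dim Z^1,\dots$ is a bounded nondecreasing sequence, and we can fix an integer $\sigma$ for which $\iota$ is bijective.

Differentiation commutes with $L$, so it induces a map $D:Z^{\sigma+1}\to Z^\sigma$. We claim that $D-s\iota$ is onto for every $s\in\mathbb C$. Given $h\in Y^\sigma$, use **(H3)** to choose smooth functions $\xi_j$, supported in $I_j$, with $L(s)\hat\xi(s)=\hat h(s)$. By Lemma 2.3, $h-L\xi=g'-sg$ for some $g\in Y^{\sigma+1}$. This proves the claim.

Hence $D\iota^{-1}$ is an endomorphism of a finite-dimensional complex space and has no eigenvalue. Therefore $Z^\sigma=0$, and so $Z^0=0$. ∎

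**Proposition 2.5.** *Assume **(H1)**–**(H3)**, and let $[-H,H]$ contain all the intervals $I_j,J_i$. Let $z$ solve (2.2) for $t>0$ and have the properties stated in Lemma 2.1. Then, for every sufficiently large $T$, there is a solution $x^T$ of (2.2) such that*
$$x^T(t)=z(t)\quad\text{for }t\le T-H,\qquad x^T(t)=0\quad\text{for }t\ge T+H .$$
*Moreover, $x^T-z$ is of class $C^1$ and tends to zero uniformly, together with its derivative, as $T\to\infty$.*

*Proof.* Take a smooth function $\theta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put $z^T(t)=\theta(t)z(t+T)$. Fix an integer $k_0\ge1+\max_i\max_{J_i}\rho_i$. Let $\epsilon_T$ be the $C^{k_0}$ norm of $z^T$ on $[-H-\tau-1,\infty)$, so that $\epsilon_T\to0$.

For $\xi\in X^0$, define
$$\Phi_T(\xi)=\mathcal F(z^T+\xi)-L\xi .$$
The function $\mathcal F_i(z^T)$ vanishes outside $[0,\tau+1]$. By **(H1)**, the $i$-th component of $\Phi_T(\xi)$ then vanishes outside $J_i$, and we extend it by zero to $\mathbb R$.

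The $i$-th component of $\Phi_T(\xi)-\Phi_T(\zeta)$ is
$$-\int_0^1\Big[DG_i\big(z^T+\zeta+\alpha(\xi-\zeta)\big)-DG_i(0)\Big](\xi-\zeta)\,d\alpha ,$$
with all functions evaluated at the arguments listed in $A_i$. If $\rho_i(t)>k$, then $r_j(t-\delta)>k$ for each of these arguments, so we may differentiate $k$ times at $t$. The chain and product rules give
$$\|\Phi_T(0)\|_{Y^0}\le C\epsilon_T,\qquad
\|\Phi_T(\xi)-\Phi_T(\zeta)\|_{Y^0}\le C\big(\epsilon_T+\|\xi\|+\|\zeta\|\big)\|\xi-\zeta\|\tag{2.4}$$
whenever $\epsilon_T,\|\xi\|,\|\zeta\|\le1$, with $C$ independent of $T$.

We conclude with the iteration of Graves [10]. By Lemma 2.4 and the open mapping theorem, there is a constant $C_1$ such that, starting from $\xi^0=0$, we can choose $\xi^{n+1}$ with
$$L\xi^{n+1}=-\Phi_T(\xi^n),\qquad\|\xi^{n+1}-\xi^n\|\le C_1\|\Phi_T(\xi^n)+L\xi^n\| .$$
For $n\ge1$, the last norm equals $\|\Phi_T(\xi^n)-\Phi_T(\xi^{n-1})\|$. For large $T$, induction and (2.4) give $\|\xi^{n+1}-\xi^n\|\le2^{-n}CC_1\epsilon_T$. The limit $\xi$ satisfies $\mathcal F(z^T+\xi)=0$ and $\|\xi\|\le2CC_1\epsilon_T$. Since $r_j>1$, this norm controls the $C^1$ norm. We take $x^T(t)=(z^T+\xi)(t-T)$. ∎

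## 3. Exact consensus under Distinct Influencers assumption

Set
$$b_{ij}=\frac1N\psi_{ij}(\bar x,\bar x),\qquad a_i=\sum_{j\in\mathcal N_i}b_{ij}.$$
The followers' equations in (1.1) have the form (2.2), with $A_i=\{(i,0)\}\cup\{(j,\tau_{ij}):j\in\mathcal N_i\}$ and
$$(L\xi)_i(t)=\xi_i'(t)+a_i\xi_i(t)-\sum_{j\in\mathcal N_i}b_{ij}\xi_j(t-\tau_{ij}).\tag{3.1}$$
The leader delays $\tau_{i0}$ are fixed. The remaining $m$ delays form a vector $\boldsymbol\tau\in(0,\infty)^m$ of *follower delays*.

For a set $S$ of followers, write $\mathcal N(S)=\bigcup_{i\in S}\mathcal N_i$. By Hall's marriage theorem, **(DI)** holds if and only if $|\mathcal N(S)|\ge|S|$ for all $S$. We shall use a finer condition, which takes the weights into account.

**Definition 3.1.** A set $S$ of followers is a *bottleneck* if $|\mathcal N(S)|<|S|$ and $a_j$ has the same value for all $j\in S\setminus\mathcal N(S)$.

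### 3.1 The rank condition

**Lemma 3.2.** *If there is no bottleneck, then **(H3)** holds for almost every $\boldsymbol\tau$.*

*Proof.* Since $b_{i0}>0$, columns $1,\dots,N$ of $L(0)$ form a strictly diagonally dominant matrix. So only $s\ne0$ matters.

For a nonempty set $S$ of followers, let $\mathcal Z_S$ consist of the triples
$$(\boldsymbol\tau,s,\lambda)\in(0,\infty)^m\times(\mathbb C\setminus\{0\})\times(\mathbb C\setminus\{0\})^S$$
such that $f_j:=\sum_{i\in S}\lambda_iL_{ij}(s)=0$ for $j=0,\dots,N$. We must show that the projection of $\mathcal Z_S$ onto the first factor is a null set.

Suppose that $\mathcal Z_S\ne\emptyset$. We select at least $|S|+1$ of the functions $f_j$.

- If $S\subset\mathcal N(S)$, we take those with $j\in\mathcal N(S)$. There are enough of them because $0\in\mathcal N(S)$.
- Otherwise, $f_j=\lambda_j(s+a_j)$ for $j\in S\setminus\mathcal N(S)$, so all these $a_j$ are equal. As $S$ is not a bottleneck, $|\mathcal N(S)|\ge|S|$. We take the $f_j$ with $j\in\mathcal N(S)$, and one function $f_{j_*}$ with $j_*\in S\setminus\mathcal N(S)$.

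Regard the selected functions as holomorphic in all $m+1+|S|$ variables. Their differentials are linearly independent at every point of $\mathcal Z_S$. Indeed, for a follower $j\in\mathcal N(S)$ there is $i\in S$ with
$$\partial f_j/\partial\tau_{ij}=s\lambda_ib_{ij}e^{-s\tau_{ij}}\ne0,$$
and $\tau_{ij}$ occurs in no other $f_k$. Among the remaining differentials, $df_0$ has a nonzero $d\lambda$ component, while $df_{j_*}=\lambda_{j_*}ds$.

The common kernel of these differentials thus has complex dimension at most $m$. It contains $(0,0,\lambda)$, since the $f_j$ are linear in $\lambda$. Hence its projection to $\mathbb C^m$ is a proper complex subspace, which cannot contain $\mathbb R^m$.

The real-analytic set $\mathcal Z_S$ is a countable union of smooth submanifolds, whose tangent spaces lie in the above kernels. On each of them, the projection to $\mathbb R^m$ has no regular point. Sard's theorem completes the proof. ∎

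### 3.2 The choice of the orders

An error in equation $i$ of (3.1) can be removed either by integrating it into $\xi_i$ or by changing the earlier opinion of an influencer of $i$. Both choices create new errors. We construct the functions $\rho_i$ so that, at every time, some choice creates only errors that are smoother than required.

Consider the bipartite graph with *rows* $1,\dots,N$, *columns* $0,\dots,N$, and edges
$$\mathcal E=\{(i,j):j\in\mathcal N_i\cup\{i\}\}.$$
Put $\tau_{ii}=0$, $n_{ii}=1$, and $n_{ij}=0$ for $j\ne i$. For $\kappa\in\mathbb R$, give the edge $(i,j)$ the weight
$$w_{ij}(\kappa)=n_{ij}+\kappa\tau_{ij}.$$
For a simple cycle $\Gamma$ of this graph, let $n(\Gamma)$ and $\ell(\Gamma)$ be the alternating sums of the $n_{ij}$ and of the $\tau_{ij}$ along $\Gamma$. They are defined up to a common sign. We call $\Gamma$ *balanced at* $\kappa$ if $n(\Gamma)+\kappa\ell(\Gamma)=0$.

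**Lemma 3.3.** *For $\boldsymbol\tau$ outside a finite union of hyperplanes, the following holds.*

**(G)** *Every cycle has $\ell(\Gamma)\neq0$, and at each $\kappa\ne0$ at most one cycle is balanced.*

*Proof.* The edges $(i,0)$ and $(i,i)$, $i=1,\dots,N$, form a spanning tree. So a cycle is determined by its edges outside this tree, and it has at least one such edge. These are the edges carrying follower delays. Therefore the affine functions $\boldsymbol\tau\mapsto\ell(\Gamma)$ have nonzero, pairwise linearly independent linear parts.

Exclude the hyperplanes $\ell(\Gamma)=0$. If two cycles $\Gamma\ne\Gamma'$ are then balanced at some $\kappa\ne0$, we have $n(\Gamma)\ne0$ and $n(\Gamma)\ell(\Gamma')=n(\Gamma')\ell(\Gamma)$. This is again the equation of a hyperplane. ∎

**Lemma 3.4.** *Assume **(G)**. There are a Lipschitz map $q:\mathbb R\to\mathbb R^N$ and $\gamma\in(0,1]$ with the following property. For every $\kappa$ and every row $i$, there is an edge $(i,j)\in\mathcal E$ such that*
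$$q_i(\kappa)+w_{ij}(\kappa)\ge q_k(\kappa)+w_{kj}(\kappa)+\gamma(1+|\kappa|)\qquad\text{for all }(k,j)\in\mathcal E,\ k\ne i.\tag{3.2}$$

*Proof.* A *matching* is an injective map $\mu$ from rows to columns with $(i,\mu(i))\in\mathcal E$ for all $i$. It omits exactly one column. Every column is omitted by some matching: the identity omits $0$, and changing its value at $j$ to $0$ gives a matching that omits $j$.

Call $\mu$ *strictly optimal at* $\kappa$ if its total weight exceeds that of every other matching omitting the same column. Such $\kappa$ form an open interval $U_\mu$, possibly empty. Let $\Omega_\mu$ be the open convex set of pairs $(\kappa,q)\in\mathbb R\times\mathbb R^N$ satisfying
$$q_i-q_k>w_{k\mu(i)}(\kappa)-w_{i\mu(i)}(\kappa)\qquad\text{whenever }(k,\mu(i))\in\mathcal E,\ k\ne i.\tag{3.3}$$

A finite system of inequalities $q_i-q_k>c_{ik}$ is solvable exactly when the sum of the $c_{ik}$ along every directed cycle is negative. In (3.3), these sums are the changes of weight produced by cyclic exchanges of columns among rows. Every matching omitting the same column as $\mu$ is obtained from $\mu$ by disjoint cyclic exchanges. Hence the projection of $\Omega_\mu$ onto the $\kappa$-axis is $U_\mu$.

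**Step 1. The intervals $U_\mu$ cover $\mathbb R$.** Suppose that two matchings have maximal weight among those omitting $j$. They differ along disjoint cycles avoiding column $j$, and maximality forces each of these cycles to be balanced.

Call $\kappa$ *regular* if no cycle is balanced at $\kappa$. By **(G)**, all but finitely many $\kappa$ are regular. At a regular $\kappa$, every column $j$ is omitted by a strictly optimal matching $\mu_j$. At $\kappa=0$, the identity is strictly optimal. At any remaining $\kappa$, exactly one cycle is balanced. Choosing $j$ on this cycle, we again obtain a strictly optimal matching omitting $j$.

**Step 2. Changing matching at a regular $\kappa$.** Fix a regular $\kappa$ and put $Q_j=\{q:(\kappa,q)\in\Omega_{\mu_j}\}$. We show that any two of these nonempty sets are joined by a chain of them in which consecutive sets intersect.

For each $(i,c)\in\mathcal E$ with $c\ne\mu_0(i)$, draw an arc from column $c$ to column $\mu_0(i)$, with gain $w_{ic}-w_{i\mu_0(i)}$. This arc represents moving row $i$ to column $c$. A matching omitting $j$ is obtained from $\mu_0$ by making these moves along a simple path from $0$ to $j$ and along some disjoint directed cycles.

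Directed cycles have negative gain, so $\mu_j$ corresponds to a path of maximal gain. For the same reason, each initial segment of that path has maximal gain among paths with its endpoints. Thus $\mu_0$ is joined to $\mu_j$ by strictly optimal matchings, consecutive ones differing in a single row.

Suppose that $\mu_c$ and $\mu_{c'}$ differ only in row $i$. Take $q\in Q_c$ and $q'\in Q_{c'}$, and add constants so that $q_i=q_i'=0$. Let $q''$ be their componentwise minimum. The inequalities (3.3) attached to rows other than $i$ are common to the two matchings, and are preserved by taking the minimum. Those attached to row $i$ also hold for $q''$, because $q_i''=0$ and $q''\le q,q'$. Hence $q''\in Q_c\cap Q_{c'}$.

**Step 3. Construction of $q$.** Order a minimal subcover of the $U_\mu$ from left to right. Choose a regular point in each overlap and apply Step 2 there. Allowing repetitions, we get matchings $\nu_0,\dots,\nu_p$, $p\geq1$, and points
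$$(\kappa^l,q^l)\in\Omega_{\nu_{l-1}}\cap\Omega_{\nu_l},\qquad\kappa^1\le\dots\le\kappa^p,$$
where $U_{\nu_0}$ is unbounded below and $U_{\nu_p}$ is unbounded above. The sets are open, so a small perturbation makes the $\kappa^l$ strictly increasing. Define $q$ on $[\kappa^1,\kappa^p]$ by affine interpolation. By convexity, (3.3) holds for $\nu_l$ on $[\kappa^l,\kappa^{l+1}]$, with a positive margin.

The matching $\nu_p$ is strictly optimal for all large $\kappa$. Since $\ell(\Gamma)\ne0$ for all cycles, every cyclic exchange strictly decreases its total delay. So some vector $q^+$ solves (3.3) for $\nu_p$, with $w_{ij}$ replaced by $\tau_{ij}$. For $\kappa\ge\kappa^p$, set $q(\kappa)=q^p+(\kappa-\kappa^p)q^+$. All the margins in (3.3) are then positive and grow linearly.

The same argument, with $\nu_0$ and $-\tau_{ij}$, defines $q$ for $\kappa\le\kappa^1$. Inequality (3.2) follows for small $\gamma$. ∎

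**Lemma 3.5.** *Under **(G)**, the intervals and the orders can be chosen so that **(H1)** and **(H2)** hold for (3.1).*

*Proof.* Put $\eta=\gamma/2$ and
$$\rho_i(t)=C_0+\frac{\varepsilon t^2}2+q_i(\varepsilon t),\qquad r_j(t)=\max_{k:(k,j)\in\mathcal E}\big(\rho_k(t+\tau_{kj})+n_{kj}\big).$$
We choose $\varepsilon>0$ with $\varepsilon(\tau^2/2+\tau\operatorname{Lip}q)<\eta$, and then $C_0$ so that all $\rho_i>1$. For $|\delta|\le\tau$ and $\kappa=\varepsilon t$, we have
$$\big|\rho_k(t+\delta)-\rho_i(t)-\kappa\delta-q_k(\kappa)+q_i(\kappa)\big|<\eta .$$
By (3.2), for each $i$ and $t$ there is therefore an edge $(i,j)$ such that
$$\rho_k(t-\tau_{ij}+\tau_{kj})+n_{kj}<\rho_i(t)+n_{ij}-\eta(1+\varepsilon|t|)\qquad\text{for all }(k,j)\in\mathcal E,\ k\ne i.\tag{3.4}$$

Take $t_*=\max\{\operatorname{Lip}q,\ \tau+1,\ 1/(\varepsilon\eta)\}$ and $\Lambda=1+\max_i\max_{|t|\le t_*}\rho_i(t)$. Define
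$$J_i=\{\rho_i\le\Lambda\},\qquad I_j=\bigcap_{k:(k,j)\in\mathcal E}(J_k-\tau_{kj}).$$
On each side of $[-t_*,t_*]$, the function $\rho_i$ is monotone and tends to infinity. So these sets are compact intervals, and **(H1)** holds.

If $t\in J_i$ satisfies (3.4), then
$$r_j(t-\tau_{ij})=\rho_i(t)+n_{ij},\qquad t-\tau_{ij}\in I_j.\tag{3.5}$$
The equality follows from the definition of $r_j$. For the inclusion, it suffices to see that the right-hand side of (3.4) is at most $\Lambda$. This follows from $\rho_i(t)+1\le\Lambda$ when $|t|\le t_*$, and from $\eta\varepsilon|t|\ge1$ otherwise.

Condition (3.4) is open in $t$. By a finite smooth partition of unity, it is enough to define $P$ on data with a single nonzero component $h\in C^{\rho_i+\sigma}(J)$, where $J\subset J_i$ is a compact interval on which (3.4) holds with a fixed $j$. We take as the image of such data the vector $\xi$ whose only nonzero component is
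$$\xi_j(t)=\begin{cases}-h(t+\tau_{ij})/b_{ij}&\text{if }j\ne i,\\ \mathcal A_Jh(t)&\text{if }j=i.\end{cases}$$
By (3.5), this defines a bounded map into $X^\sigma$, independent of $\sigma$.

In row $i$, the error $h-(L\xi)_i$ is zero if $j\ne i$. If $j=i$, it equals $\hat h(0)\omega-a_i\xi_i$, which has order $\rho_i+\sigma+1$.

A row $k\ne i$ is affected only if $(k,j)\in\mathcal E$. It then contains $\xi_j(\cdot-\tau_{kj})$ with at most $n_{kj}$ derivatives, and it is supported in $J-\tau_{ij}+\tau_{kj}\subset J_k$. At the point $t-\tau_{ij}+\tau_{kj}$, $t\in J$, its order is
$$\rho_i(t)+\sigma+n_{ij}-n_{kj}>\rho_k(t-\tau_{ij}+\tau_{kj})+\sigma+\eta,$$
by (3.4). Lemma 2.3 now gives **(H2)**. ∎

### 3.3 The consensus result

**Theorem 3.6.** *Fix the network, positive bounded $C^\infty$ influence functions, the leader delays $\tau_{i0}$, and a target $\bar x\in\mathbb R^d$.*

1. *If there is no bottleneck, in particular if **(DI)** holds, then (1.1) is exactly steerable to $\bar x$ for almost every choice of the follower delays.*
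2. *Suppose that the influence functions are constant and that $S$ is a bottleneck. Let $a$ be the common value of the $a_j$, $j\in S\setminus\mathcal N(S)$. Then, for every choice of the delays, there are initial data and $c>0$ such that, for every control,*
$$\max_{0\le j\le N}\ \max_{t-\tau\le t'\le t}|x_j(t')-\bar x|\ge ce^{-at}\qquad\text{for all }t\ge0 .$$

*Proof.* By Lemmas 3.2, 3.3 and 3.5, hypotheses **(H1)**–**(H3)** hold for almost every $\boldsymbol\tau$. Apply Proposition 2.5 to the reference solution. For large $T$, the leader of the reference solution is at rest before time $T-H$, and $|(x_0^T)'|\le M$ from that time on. Hence $u=(x_0^T)'$ is admissible. It generates the solution $x^T$, which has the prescribed initial data and vanishes for $t\ge T+H$. This proves the first statement.

For the second, the followers' equations are exactly $Lx=0$. The rows of $L(-a)$ indexed by $S$ vanish outside the columns in $\mathcal N(S)$. Since $|\mathcal N(S)|<|S|$, there is a real vector $\lambda\ne0$ with $\lambda^{\mathsf T}L(-a)=0$. Put
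$$E(t)=\sum_{i=1}^N\lambda_i\Big(e^{at}x_i(t)+\sum_{j\in\mathcal N_i}b_{ij}\int_{t-\tau_{ij}}^te^{a(t'+\tau_{ij})}x_j(t')\,dt'\Big).$$
Differentiation gives $E'(t)=-e^{at}\lambda^{\mathsf T}L(-a)x(t)=0$, whatever the control. Because of the terms $\lambda_ix_i(0)$, there are continuous initial data with $E(0)\ne0$. The lower bound follows from $E(t)=E(0)$. ∎

For constant influence functions and almost all follower delays, the absence of bottlenecks is thus necessary and sufficient. We also obtain a characterization in terms of the network alone.

**Corollary 3.7.** *The following are equivalent.*

1. *The network satisfies **(DI)**.*
2. *For all positive bounded $C^\infty$ influence functions, all leader delays and every $\bar x$, system (1.1) is exactly steerable to $\bar x$ for almost all follower delays.*

*Proof.* The first statement implies the second by Theorem 3.6. If **(DI)** fails, some set $S$ has $|\mathcal N(S)|<|S|$. Take $\psi_{ij}\equiv1/|\mathcal N_i|$. Then all the $a_i$ equal $1/N$, so $S$ is a bottleneck, and the second part of Theorem 3.6 applies. ∎

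**Remark 3.8.** Our control is that of [4], followed by an arbitrarily small correction. The duration of the correction does not depend on the initial data or on $M$, although its shape and starting time do. We do not estimate the minimal steering time. We also leave open whether nonconstant influence functions can overcome a bottleneck.

## 4. A HK-model with sender-dependent delays

We now suppose that the followers are identical, that each of them hears all the other agents, and that agent $j$ is heard with a delay $\tau_j>0$. Every agent is then a common influencer of any two other followers. The system reads
$$
\begin{aligned}
x_0'(t)&=u(t),\\
x_i'(t)&=\sum_{\substack{j=1\\ j\ne i}}^NF\big(x_i(t),x_j(t-\tau_j)\big)+F_0\big(x_i(t),x_0(t-\tau_0)\big),\qquad i=1,\dots,N,
\end{aligned}\tag{4.1}
$$
where
$$F(x,y)=\tfrac1N\psi(x,y)(y-x),\qquad F_0(x,y)=\tfrac1N\phi(x,y)(y-x).$$

Put $b=\psi(\bar x,\bar x)/N$, $c=\phi(\bar x,\bar x)/N$ and $a=(N-1)b+c$. Note that $a>b$. As the unknown with index $0$, we use
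$$v(t)=c\,x_0(t-\tau_0)+b\sum_{j=1}^Nx_j(t-\tau_j)\tag{4.2}$$
in place of $x_0$. After eliminating $x_0(t-\tau_0)$, the followers' equations take the form (2.2), with $A_i=\{(0,0),(i,0)\}\cup\{(j,\tau_j):1\le j\le N\}$ and
$$(L\xi)_i(t)=\xi_i'(t)+a\xi_i(t)+b\xi_i(t-\tau_i)-\xi_0(t).\tag{4.3}$$

**Lemma 4.1.** *If $\tau_1,\dots,\tau_N$ are pairwise different, then **(H1)**–**(H3)** hold for (4.3), with suitable intervals and orders.*

*Proof.* The matrix $L(s)$ has rank $N$ if at most one of the numbers $s+a+be^{-s\tau_i}$ is zero. If two of them vanish, then $e^{s(\tau_i-\tau_j)}=1$, so $\operatorname{Re}s=0$. This gives $a\le|s+a|=b$, a contradiction. Hence **(H3)** holds.

Choose $\eta\in(0,1/2)$ so that the intervals $[(1-2\eta)/\tau_i,(1+2\eta)/\tau_i]$, $i=1,\dots,N$, are disjoint. Then choose $\varepsilon>0$ with $\varepsilon\tau^2\le2\eta$, and put $\Lambda=\tau+1+\max_i1/(\varepsilon\tau_i)$. For $i=1,\dots,N$, define
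$$\rho_i(t)=r_0(t)=\rho(t):=2+\frac{\varepsilon t^2}2,\qquad r_i(t)=\max\{\rho(t)+1,\ \rho(t+\tau_i)\},$$
$$J_i=I_0=[-\Lambda,\Lambda],\qquad I_i=[-\Lambda,\Lambda-\tau_i].$$
These choices satisfy **(H1)**.

We call follower $i$

- *forward* at $t$ if $\rho(t+\tau_i)+\eta<\rho(t)+1$;
- *backward* at $t$ if $\rho(t-\tau_i)+1+\eta<\rho(t)$.

If $i$ is neither, then $|\varepsilon t\tau_i-1|\le2\eta$. At any given time, this happens for at most one follower. Moreover, let $t\in[-\Lambda,\Lambda]$. If $i$ is forward at $t$, then $t<1/(\varepsilon\tau_i)$, so $t\in I_i$. If $i$ is backward at $t$, then $t>0$, so $t-\tau_i\in I_i$.

By a partition of unity, it suffices to define $\xi=Ph$ for $h$ supported in a compact interval $J\subset[-\Lambda,\Lambda]$ with the following property: for some follower $j$, every $i\ne j$ is either forward throughout $J$ or backward throughout $J$. Set
$$\xi_0=-h_j,\qquad\xi_j=0,\qquad g_i=h_i-h_j,$$
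and, for the followers $i\ne j$,
$$\xi_i(t)=\begin{cases}\mathcal A_Jg_i(t)&\text{if }i\text{ is forward},\\ g_i(t+\tau_i)/b&\text{if }i\text{ is backward}.\end{cases}$$
In the first case $r_i=\rho+1$ on $J$, and in the second $r_i=\rho(\cdot+\tau_i)$ on $J-\tau_i$. Thus $P:Y^\sigma\to X^\sigma$ is bounded.

Equation $j$ is solved exactly. For $i\ne j$,
$$(L\xi-h)_i=\begin{cases}a\xi_i+b\xi_i(\cdot-\tau_i)-\hat g_i(0)\omega&\text{if }i\text{ is forward},\\ \xi_i'+a\xi_i&\text{if }i\text{ is backward}.\end{cases}$$
By the inequalities defining the two cases, these errors depend boundedly on $h$ as elements of $C^{\rho+\sigma+\eta}(J_i)$. This proves **(H2)**. ∎

**Theorem 4.2.** *Let $\psi$ and $\phi$ be positive, bounded and of class $C^\infty$, and let $\bar x\in\mathbb R^d$.*

1. *If $\tau_1,\dots,\tau_N$ are pairwise different, then (4.1) is exactly steerable to $\bar x$.*
2. *If $F(x,\cdot)$ is injective for every $x$, the converse holds. More precisely, if two followers have $\tau_i=\tau_j$ and $x_i(0)\ne x_j(0)$, then no control makes $x_i$ and $x_j$ coincide for all large $t$.*

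*Proof.* Express the reference solution in the unknowns $(v,x_1,\dots,x_N)$. It retains the properties of Lemma 2.1, so Proposition 2.5 applies by Lemma 4.1. From the resulting solution, recover the leader by
$$x_0^T(t)=\frac1c\Big(v^T(t+\tau_0)-b\sum_{j=1}^Nx_j^T(t+\tau_0-\tau_j)\Big).$$
This function equals $z_0$ for $t\le T-H-\tau$ and vanishes for $t\ge T+H+\tau$. Also, $x_0^T-z_0$ tends to zero in the $C^1$ norm as $T\to\infty$. Hence $(x_0^T)'$ is admissible for large $T$, which proves the first statement.

For the second, suppose that $T=\sup\{t:x_i(t)\ne x_j(t)\}$ is finite. We have $T>0$ by continuity. Subtracting the two equations for $t>T$ gives
$$F\big(x_i(t),x_j(t-\tau_i)\big)=F\big(x_i(t),x_i(t-\tau_i)\big).$$
By injectivity, $x_i=x_j$ on $(T-\tau_i,\infty)$. This contradicts the definition of $T$. ∎

## 5. Examples

**Identical followers.** In (4.1), take $\psi(x,y)=(1+|x-y|^2)^{-\beta}$ with $0\le\beta\le1/2$. The function $r\mapsto r(1+r^2)^{-\beta}$ is strictly increasing, so $F(x,\cdot)$ is injective. By Theorem 4.2, exact steering is possible if and only if no two followers have the same delay. It is impossible in the undelayed model, where $|x_i'-x_j'|\le C|x_i-x_j|$ on bounded time intervals.

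**Common influencers without distinct influencers.** Let $N=3$, $\mathcal N_1=\mathcal N_2=\{0,3\}$ and $\mathcal N_3=\{0\}$, with equal leader delays. The leader is a common influencer of any two followers. The only set with $|\mathcal N(S)|<|S|$ is $S=\{1,2,3\}$, and it is a bottleneck exactly when $a_1=a_2$. For $\psi_{ij}\equiv1$, no choice of the delays allows exact steering. If follower $3$ also listens to follower $1$, then **(DI)** holds, and exact steering is possible for almost all follower delays.

**Distinct influencers without common influencers.** Arrange the followers in a directed ring, each listening only to the next one and to the leader, and let the leader delays be pairwise different. No two followers have a common influencer in the sense of [4]. Nevertheless **(DI)** holds, so the system is exactly steerable to any given target for almost all delays along the ring.
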